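# Moderate deviations of Bayes posteriors for Markov chains of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of a Markov chain on a finite alphabet when the prior charges arbitrarily high orders. The transition function satisfies a moderate deviation principle at all scales, with a rate function that changes at speed $\log n$. The law of the process satisfies the same principle exactly at the speeds $o(n^\gamma\log n)$, for an explicit $\gamma\le 1/2$. We identify the rate function at higher polynomial speeds, apart from one critical exponent, and find the exact order of posterior concentration.

**MSC 2020 subject classification**: 60F10, 62F15, 62M05

## 1 Introduction

Consistency says that a posterior distribution gives little weight to wrong models, and deviation principles say how little. For iid observations on a finite set, the large deviation principle (LDP) for the posterior is due to Ganesh and O'Connell [7], and the moderate deviation principle (MDP) to Eichelsbacher and Ganesh [5]. Finer results for models of fixed dimension appear in Dudley and Haughton [3] and in recent work of Ermakov [6]. For dependent data, Shalizi [15] and Su and Mukherjee [16] give general conditions for posterior asymptotics at speed $n$.

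Our starting point is the MDP of Eichelsbacher and Ganesh [4, Theorem 2] for a Markov chain with positive transition probabilities. It assumes that the order of the chain is known and that the scale is regularly varying. When the order is unknown, the natural prior is a mixture over all orders. Papangelou [10] obtained large deviation estimates for such priors on orders up to $\beta\log n$ with $\beta$ small, and showed that they can fail for large $\beta$. Kontoyiannis [8] proved posterior consistency and asymptotic normality when an upper bound on the order is given. We know of no MDP for mixtures of unbounded order.

We prove such an MDP, with no cutoff on the order and no regular variation (Theorem 1). At speeds below $\log n$, the posterior behaves as if the order were known. At speeds proportional to $\log n$, Schwarz's dimension penalty [14] enters the rate function. At higher speeds the rate function is the infinite-dimensional Fisher information, familiar from the process-level MDP for empirical measures (see Wu [19]).

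For a known order, an MDP for the transition function passes to the stationary law by smoothness. Our second result (Theorem 2) shows that for unbounded order this step breaks down at a sharp threshold. The reason is as follows. With $m$ letters, raising the order to $k$ costs about $m^k\log n$ in log posterior probability. The least likely periodic pattern of length $k$ has been seen about $ne^{-\chi k}$ times, for a certain constant $\chi$. Making this pattern nearly absorbing costs about $\log n$ for each time it was seen. Such a *trap* hardly changes the transition function in mean square, but it changes the stationary law completely. The two costs balance at $n^\gamma\log n$, where $\gamma=\log m/(\log m+\chi)$.

We prove that no cheaper mechanism exists. Beyond the threshold, we show that a growing cone of deviations becomes free of cost, until at a second critical exponent the rate function vanishes identically.

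## 2 Statement of the main results

Let $\Omega$ be a set of $m\ge2$ letters. A *history* is a left-infinite sequence $x$ of letters, and $xa$ is $x$ followed by $a$. A transition function of order $k\ge0$ is a family $Q=(Q_w)_{w\in\Omega^k}$ of probability vectors on $\Omega$. It also has every larger order. If $x$ ends in $w$, we write $Q(a|x)=Q(a|w)=Q_w(a)$ and $Qf(x)=\sum_aQ(a|x)f(xa)$. Let $\nu_Q$ be the stationary law of $Q$ on histories, with any measurable choice where it is not unique. For a law $\nu$ and a word $w$, $\nu(w)$ is the probability that the history ends in $w$.

The observations $X_1,X_2,\dots$ are generated by a transition function $P$ from a fixed, known history $X^0$. Put $X^t=X^0X_1\cdots X_t$ and $\mu=\nu_P$. The prior $\mathcal P$ chooses an order $k$ in a set $\mathcal K\subseteq\{0,1,\dots\}$ with probability $\alpha_k>0$, and then chooses $Q$ of order $k$ from a law $\mathcal P_k$. The posterior $\mathcal P^n$ is given by

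$$\frac{d\mathcal P^n}{d\mathcal P}(k,Q)=\frac{R_n(Q)}{Z_n},\qquad R_n(Q)=\prod_{t=1}^n\frac{Q(X_t|X^{t-1})}{P(X_t|X^{t-1})},\qquad Z_n=\int R_n\,d\mathcal P .$$

**Assumption A**: All entries of $P$ are positive, and $P$ has an order in $\mathcal K$. Let $r$ be the least such order. For each $k\in\mathcal K$ with $k\ge r$, there is a neighbourhood of $P$ on which $\mathcal P_k$ has a Lebesgue density bounded above and below by positive constants.

This is the regularity condition of [4], imposed order by order. For infinite $\mathcal K$ we also need the following.

**Assumption B**: For all $k\ge k_0$, we have $k\in\mathcal K$, and the rows of $Q$ are independent under $\mathcal P_k$, with a common law $\rho$ not depending on $k$. The law $\rho$ has a density with respect to some Dirichlet distribution, bounded above and below by positive constants. The weights satisfy $\log(1/\alpha_k)=e^{o(k)}$. Some row of $P$ differs from the mean $\bar\rho$ of $\rho$.

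This covers the usual Dirichlet mixtures with geometric or polynomial weights. The last condition excludes one process, the iid sequence with law $\bar\rho$. In the uniform case, this is the process for which Csiszár and Shields [1] proved the Bayesian order estimator inconsistent.

**Definitions**: For $k\ge r$, let $\mathcal G_k$ be the space of functions $g$ of the last $k+1$ letters with $Pg=0$. Its dimension is $d_k=(m-1)m^k$. Give $\mathcal G=\bigcup_k\mathcal G_k$ the inner product $\langle g,h\rangle=\mu(gh)$ and its norm $\|\cdot\|$. Let $\mathcal X\cong\mathbb R^{\mathbb N}$ be the space of all linear functionals on $\mathcal G$, with the topology of pointwise convergence. We identify $h\in\mathcal G$ with $\langle h,\cdot\rangle\in\mathcal X$ and set

$$I(h)=\sup_{g\in\mathcal G}\Big\{h(g)-\tfrac12\|g\|^2\Big\},\qquad h\in\mathcal X .$$

A *speed* is a positive sequence with $a_n\to\infty$ and $a_n/n\to0$. Put $\varepsilon=\varepsilon_n=\sqrt{a_n/n}$. In the notation of [4], $a_n=b_n^2/n$ and $\varepsilon=b_n/n$. With $\hat P_n$ the empirical transition function of order $r$, define $\xi_n,\zeta_n\in\mathcal X$, as functions of $Q$, by

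$$\xi_n(g)=\frac{\mu(Qg)-\mu(\hat P_ng)}{\varepsilon},\qquad \zeta_n(g)=\frac{\nu_Q(g)-\nu_{\hat P_n}(g)}{\varepsilon}.$$

Thus $\xi_n=(Q-\hat P_n)/(\varepsilon P)$ is the rescaled transition function, and $\zeta_n$ is the rescaled stationary law.

Testing only against $\mathcal G$ loses nothing. If $f$ depends on finitely many letters, put $v=\sum_{j\ge0}(P^jf-\mu(f))$ and $g_f(xa)=v(xa)-Pv(x)$. Then $g_f\in\mathcal G$, and

$$\eta(g_f)=\eta(f)-\mu(f)\quad\text{for every stationary law }\eta. \tag{1}$$

**Theorem 1** *Suppose that A holds, and that B holds if $\mathcal K$ is infinite. Almost surely, for every speed with $(\log n)/a_n\to\tau\in[0,\infty]$, the laws of $\xi_n$ under $\mathcal P^n$ satisfy the LDP in $\mathcal X$ with speed $a_n$ and a good rate function $I_\tau$. If $\tau=0$ and $\mathcal K$ is infinite, then $I_\tau=I$. In all other cases,*

$$I_\tau(h)=\min\Big\{\tfrac12\|h\|^2+\tfrac\tau2(d_k-d_r):\ k\in\mathcal K,\ k\ge r,\ h\in\mathcal G_k\Big\},$$

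*where $\min\emptyset=\infty$ and $\infty\cdot0=0$.*

To describe the stationary law, let $\psi(xa)=-\log P(a|x)$ and

$$H=\mu(\psi),\qquad \chi=\max_{\eta\text{ stationary}}\eta(\psi),\qquad \gamma=\frac{\log m}{\log m+\chi}.$$

Since $\chi\ge\log m$, we have $\gamma\le1/2$. For a coin with bias $1/4$, for example, $\gamma=1/3$. Define also

$$\varphi(u)=\lim_{k\to\infty}\frac1k\log\sum_{w\in\Omega^k}\mu(w)^u,\qquad \Theta(\kappa)=\min_{0\le u\le1}\{u+\kappa\varphi(u)\}.$$

By Perron–Frobenius theory, $\varphi$ is smooth and convex, with $\varphi(0)=\log m$, $\varphi'(0)\ge-\chi$, $\varphi(1)=0$ and $\varphi'(1)=-H$. Hence $\Theta$ is a continuous increasing bijection from $[0,1/H]$ to $[0,1]$. Let $\kappa(\theta)$ be its inverse, and put

$$s(\theta)=\frac{1-\theta}{\kappa(\theta)},\qquad \mathcal S_\theta=\{\eta\text{ stationary}:\eta(\psi)\ge s(\theta)\}.$$

The function $s$ decreases strictly from $\infty$ to $0$. For $\kappa\le1/\chi$ the minimum defining $\Theta$ is attained at $u=0$. Therefore $\kappa(\gamma)=1/(\log m+\chi)$ and $s(\gamma)=\chi$. Let $\gamma'\in[\gamma,1)$ solve $s(\gamma')=H$.

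**Theorem 2** *Under A and B, the following hold almost surely, simultaneously for all speeds.*

*(a) If $a_n=o(n^\gamma\log n)$ and $(\log n)/a_n\to\tau\in[0,\infty]$, then the laws of $\zeta_n$ under $\mathcal P^n$ satisfy the LDP with speed $a_n$ and good rate function $I_\tau$.*

*(b) If $\limsup_n a_n/(n^\gamma\log n)>0$, they satisfy no LDP with speed $a_n$ and a good rate function.*

*(c) If $a_n=n^{\theta+o(1)}$ with $\gamma<\theta<1$ and $\theta\ne\gamma'$, they satisfy the weak LDP (the lower bound for open sets and the upper bound for compact sets) with speed $a_n$ and rate function*

$$J_\theta(h)=\sup\Big\{h(g)-\tfrac12\|g\|^2:\ g\in\mathcal G,\ \eta(g)\le0\text{ for all }\eta\in\mathcal S_\theta\Big\}.$$

*This function is not identically zero for $\theta<\gamma'$, and is identically zero for $\theta>\gamma'$.*

For a known order, the posterior concentrates exponentially fast [4, Theorem 1]. For unbounded order the rate is as follows.

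**Corollary 1** *Under A and B, almost surely, for every sufficiently small weak neighbourhood $U$ of $\mu$ there are $c,C>0$ such that, for large $n$,*

$$\exp(-Cn^\gamma\log n)\le\mathcal P^n(\nu_Q\notin U)\le\exp(-cn^\gamma\log n).$$

**Remarks**: In both theorems, $\hat P_n$ can be replaced by $P$ whenever $\hat P_n-P=o(\varepsilon)$. This holds almost surely if $a_n/\log\log n\to\infty$.

The setting of [4] is $\mathcal K=\{1\}$. In that case the proof reduces to Lemma 2 below, which applies to every realization with the right limiting frequencies. For $h=q/P$ the rate is $\frac12\sum_{i,j}\mu(i)q(i,j)^2/P(j|i)$. The factor $\frac12$ is missing from the statement of [4, Theorem 2], though it appears in the expansion used to prove Lemma 1 there.

We do not identify a rate function for $\zeta_n$ at the speeds $n^{\gamma+o(1)}$ and $n^{\gamma'+o(1)}$ that fall under (b).

## 3 Proofs of the results

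The positive constants $c,C$ may change from line to line. They may depend on the realization and on fixed parameters, but not on $n,k,w$ or $Q$. We write $\asymp$ for equality up to such constants, and $|\cdot|$ for the maximum norm on rows. Let $p_*<1$ be the largest entry of $P$, and put $\bar k=\lceil2\log n/\log(1/p_*)\rceil$.

We use the following elementary consequences of the positivity of $P$. From any history, the probability of spelling a word $w$ after a delay of $j$ steps is at most $p_*^{|w|}$, is $\asymp\mu(w)$, and equals $\mu(w)(1+O(e^{-cj}))$. In particular, $-\log\mu(w)$ is the sum of $\psi$ along $w$, up to $O(1)$. Decomposing paths on $\Omega^r$ into cycles shows that $\mu(w)\ge ce^{-\chi|w|}$. It also shows that $\chi$ is attained by a *periodic law*, meaning the uniform law on a periodic orbit.

We also need three standard inequalities.

**(V)** If $S^i$ are nonnegative supermartingales started at $1$, and $\sum_i1/y_i<\infty$ with $y_i>0$, then almost surely $\sup_nS_n^i\le Cy_i$ for all $i$. This follows from Ville's maximal inequality and the Borel–Cantelli lemma.

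**(M)** Let $F$ be a function of $n$ consecutive letters of the $P$-chain that changes by at most $b$ when one letter is changed. Then $\mathbf P(|F-\mathbf EF|\ge y)\le2\exp(-cy^2/(nb^2))$. This is McDiarmid's inequality for Markov chains [12, Section 2.2], applied to the chain of $(r+1)$-blocks.

**(T)** If $Q,Q'$ are positive and of order $k$, then for $w\in\Omega^k$,

$$\frac{\nu_Q(w)}{\nu_{Q'}(w)}\le\prod_{v\in\Omega^k}\frac{\max_aQ(a|v)/Q'(a|v)}{\min_aQ(a|v)/Q'(a|v)}.$$

This follows from the Markov chain tree theorem, because a rooted spanning tree uses at most one edge out of each vertex. Compare O'Cinneide [9].

Let $N(w)$ count the times $1\le t\le n$ at which $X^{t-1}$ ends in $w$. We call these the *visits* to $w$. Let $N(w,a)$ count the visits with $X_t=a$, and put $\hat P_w(a)=N(w,a)/N(w)$, defined arbitrarily if $N(w)=0$. With all sums over $w\in\Omega^k$, define

$$D_k=\sum 1\{N(w)>0\},\qquad T_k=\sum\log(1+N(w)),\qquad e_k=\sum\min(1,n\mu(w)),$$

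$$\Delta_k=\sum\Big(\sqrt{N(w)}-\sqrt{n\mu(w)}\Big)^2,\qquad \Lambda_k=\sum N(w)\,\mathrm{KL}(\hat P_w|P_w),\qquad K_n(Q)=\sum N(w)\,\mathrm{KL}(\hat P_w|Q_w).$$

Here KL is relative entropy. Both $D_k$ and $T_k$ are nondecreasing in $k$, and $D_k\log2\le T_k$. For $Q$ of order $k\ge r$ we have $R_n(Q)=e^{\Lambda_k-K_n(Q)}$.

**Proof of Theorem 1**: We estimate the counts, treat a fixed order, and then show which orders matter. The first two parts of the next lemma are variants of the typicality and likelihood bounds of Csiszár and Shields [1] and van Handel [17]. We prove them by the method of mixtures of Robbins [13].

**Lemma 1** *Almost surely, for large $n$ and all $r\le k\le\bar k$:*

*(i) for $w\in\Omega^k$, $\ N(w)|\hat P_w-P_w|^2\le C\log n$ and $|\sqrt{N(w)}-\sqrt{n\mu(w)}|\le C\sqrt{\log n}$;*

*(ii) $\Lambda_k\le C\sum_{w\in\Omega^k:N(w)>0}\log\log(16N(w))+C\log\log n$;*

*(iii) $\Delta_k\le CD_k+\sqrt n(\log n)^2$, and $D_{\bar k}\ge cn$.*

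*Moreover, almost surely:*

*(iv) if $0<\kappa<1/H$ and $k=\kappa\log n+O(1)$, then $D_k=n^{\Theta(\kappa)+o(1)}$ and $e_k\le n^{\Theta(\kappa)+o(1)}$.*

*Proof*: For $|w|\ge r$, put

$$S_w=c_0\sum_{a\in\Omega}\sum_{j\ge0}\sum_\pm(j+1)^{-2}\exp\Big(\pm2^{-j}\big[N(w,a)-P(a|w)N(w)\big]-4^{-j}N(w)/8\Big),$$

where $c_0$ makes the initial value $1$. By Hoeffding's lemma, $S_w$ is a supermartingale in $n$. So is $\prod_{w\in\Omega^k}S_w$, since at each step only one factor changes, and the past determines which. By (V), $S_w\le Cm^{2|w|}$ and $\prod_{w\in\Omega^k}S_w\le C(k+1)^2$.

Let $N=N(w)\ge1$, $y=|\hat P_w-P_w|$ and $z=\max(y,N^{-1/2})$. Choose $j$ with $z\le2^{-j}<2z$. One of the corresponding exponents is at least $N(zy-z^2/2)\ge(Ny^2-1)/2$. Hence

$$Ny^2\le2\log S_w+C\log\log(16N).$$

This gives the first bound in (i). Since $\mathrm{KL}(\hat P_w|P_w)\le Cy^2$, summing over $w$ gives (ii).

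Put $b(w)=|\sqrt{N(w)}-\sqrt{n\mu(w)}|$. For $|w|=r$, (M) gives $b(w)\le C\sqrt{\log n}$. Since $|N(wa)-N(w,a)|\le1$, the first bound in (i) yields $b(wa)\le\sqrt{p_*}\,b(w)+C\sqrt{\log n}$. Induction completes (i).

For (iii), suppose first that the chain is stationary. Two occurrences of $w$ at lag $j\le k$ have joint probability at most $\mu(w)p_*^j$. At lag $j>k$, their covariance is at most $C\mu(w)^2e^{-c(j-k)}$. Thus $\operatorname{Var}N(w)\le Cn\mu(w)$. With $y=n\mu(w)$, the second moment method gives

$$\mathbf E\frac{(N(w)-y)^2}{N(w)+y}\le C\min(1,y)\le C'\,\mathbf P(N(w)>0).$$

Therefore

$$F=\sum_{w\in\Omega^k}\frac{(N(w)-n\mu(w))^2}{N(w)+n\mu(w)}-C'D_k$$

has nonpositive mean, and $F\ge\Delta_k-C'D_k$. Each fraction is a $3$-Lipschitz function of $N(w)$, so changing one letter changes $F$ by $O(k)$. By (M) and Borel–Cantelli, eventually $F\le C\sqrt n(\log n)^{3/2}$ for all $r\le k\le\bar k$.

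Replacing the stationary past by $X^0$ changes $F$ by $O(k^2)$, and our law of $(X_t)_{t\ge1}$ is absolutely continuous with respect to the stationary one. This proves the first claim of (iii). The visited words of length $\bar k$ have $\mu$-mass at most $np_*^{\bar k}\le1/n$. So $\Delta_{\bar k}\ge n-1$, which gives the second claim.

For (iv), the inequality $\min(1,y)\le y^u$ gives the bound on $e_k$. We also have $\mathbf ED_k\le k+Ce_k$. Apply Markov's inequality and Borel–Cantelli along $n=2^j$, for rational $\kappa$. Monotonicity in $n$ and $k$ and continuity of $\Theta$ then give the upper bound on $D_k$.

For the lower bound, let $u<1$ attain the minimum defining $\Theta(\kappa)$. Perron–Frobenius theory provides an ergodic Markov law $\mu_u$ with $\mu_u(w)\asymp\mu(w)^ue^{-|w|\varphi(u)}$ and $\mu_u(\psi)=-\varphi'(u)$. By minimality, $\kappa\mu_u(\psi)\le1$, with equality if $u>0$. Take $j=\lfloor(1-\delta)\kappa\log n\rfloor$. By the ergodic theorem for $\mu_u$, at least

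$$\exp\big(j[\varphi(u)+u\mu_u(\psi)]-o(j)\big)=n^{(1-\delta)\Theta(\kappa)-o(1)}$$

words of length $j$ satisfy $\mu(w)=e^{-j\mu_u(\psi)+o(j)}$. They have $n\mu(w)\ge n^{\delta-o(1)}$, so all are visited by (i). Since $D_k\ge D_j$ and $\delta>0$ is arbitrary, (iv) follows. ∎

Write $Z_{n,k}=\int R_n\,d\mathcal P_k$ and $\hat P^k=(\hat P_w)_{w\in\Omega^k}$. For fixed $k\ge r$, Lemma 1 gives

$$\Lambda_k=O(\log\log n),\qquad \hat P^k-P=O\big(\sqrt{(\log\log n)/n}\big). \tag{2}$$

The next lemma is the known-order result of [4] without regular variation.

**Lemma 2** *Fix $k\in\mathcal K$ with $k\ge r$, and suppose that $N(w,a)/n\to\mu(wa)$ for all $w\in\Omega^k$ and $a\in\Omega$. Then $Z_{n,k}\asymp e^{\Lambda_k}n^{-d_k/2}$, with constants depending on $k$. Under $\mathcal P^n(\cdot\,|k)$, the variable $h=(Q-\hat P^k)/(\varepsilon P)$ satisfies the LDP in $\mathcal G_k$ with any speed $a_n$ and rate function $\frac12\|h\|^2$.*

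*Proof*: Let $U$ be a small fixed neighbourhood of $P$. On $U$, the prior is comparable to Lebesgue measure, and $K_n(Q)\asymp a_n\|h\|^2$. Off $U$, Pinsker's inequality gives $K_n(Q)\ge cn$. Gaussian integration proves the first claim.

Apart from a mass of at most $e^{-cn}$, the law of $h$ therefore has a density $\asymp a_n^{d_k/2}e^{-K_n(Q)}$, on a set that eventually contains any given ball. By Taylor's formula, $K_n(Q)=a_n(\frac12\|h\|^2+o(1))$ uniformly for bounded $h$. This gives the weak LDP, and the bound $K_n(Q)\ge ca_n\|h\|^2$ gives exponential tightness. ∎

Since $Z_n$ is a nonnegative martingale, we have almost surely

$$cn^{-d_r/2}\le Z_n\le C. \tag{3}$$

If $k\in\mathcal K$ and $k<r$, then $n^{-1}\log\sup_QR_n(Q)\to H-H_k$, where the supremum is over order $k$ and $H_k$ is the conditional entropy under $\mu$ of a letter given the preceding $k$. The limit is negative because $P$ does not have order $k$. So the orders below $r$ have posterior mass at most $e^{-cn}$.

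For the remaining orders, put

$$\mathcal A_n(y)=\{(k,Q):\ r\le k\le\bar k,\ T_k+K_n(Q)\le y\}.$$

**Lemma 3** *Under A and B, almost surely, for large $n$ and all $y\ge0$,*

$$\mathcal P^n(\mathcal A_n(y)^c)\le n^Ce^{-cy}+e^{-cn}.$$

*Proof*: We may assume that $k_0\ge r$. Choose $v_0\in\Omega^r$ with $P_{v_0}\ne\bar\rho$. For $|v|\le\min(j,r)$, let $D_j^v$ count the visited words of length $j$ that end in $v$. Let $U_j^{v,a}$ count those whose first visit is followed by $a$. Since $P$ is positive, $\exp(cD_j^v-U_j^{v,a})$ is a supermartingale for small $c$. By (V), for $|v|<r$,

$$D_{j+1}^{va}\ge U_j^{v,a}-1\ge cD_j^v-C\log(j+2).$$

Iterating along $v_0$ and using $D_k\le m^rD_{k-r}$ gives $D_k^{v_0}\ge cD_k-C\log(k+2)$.

We next use a square-root likelihood martingale, as in Walker [18]. Fix $k\ge k_0$, and condition the prior on the order being at least $k$. Let $Z_n'$ be the integral of $R_n$ under this conditioned prior. At the first visit to a word of length $k$, the relevant row of every model of order at least $k$ has not yet entered the likelihood. The predictive distribution is therefore $\bar\rho$.

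The conditional mean of $\sqrt{Z_t'/Z_{t-1}'}$ is always at most $1$. At a first visit to a word ending in $v_0$, it equals $\sum_a\sqrt{\bar\rho(a)P(a|v_0)}<1$. Hence $\sqrt{Z_n'}\exp(cD_k^{v_0})$ is a supermartingale. By (V), for large $n$,

$$\sum_{j\ge k}\alpha_jZ_{n,j}\le ne^{-cD_k},\qquad k_0\le k\le\bar k. \tag{4}$$

With (3) and Lemma 1(iii), this shows that the orders above $\bar k$ have posterior mass at most $e^{-cn}$.

Balls of radius $\delta$ have $\rho$-mass at most $C\delta^c$. By Pinsker's inequality, it follows that $\int e^{-N\,\mathrm{KL}(p|q)/2}\rho(dq)\le C(1+N)^{-c}$, uniformly in $p$. By Lemma 1(ii), $\Lambda_k\le\delta T_k+C_\delta D_k+\log n$ for each $\delta>0$. Thus, for $k_0\le k\le\bar k$,

$$\int e^{\Lambda_k-K_n/2}\,d\mathcal P_k\le ne^{CD_k-cT_k}. \tag{5}$$

Interpolate between (4) and (5) by Hölder's inequality, giving (5) a weight $\beta>0$ so small that the coefficient of $D_k$ is negative. We obtain

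$$\alpha_k\int e^{\Lambda_k-(1-\beta/2)K_n}\,d\mathcal P_k\le n^Ce^{-c\beta T_k}.$$

This also holds for $k\in\mathcal K$ with $r\le k<k_0$, because then $\Lambda_k+T_k=O(\log n)$. Multiply by $e^{c\beta T_k}$, sum over $k\le\bar k$, and apply (3) and Markov's inequality. ∎

From now on, write $\mathcal A_n=\mathcal A_n(M(a_n+\log n))$ with $M$ fixed. Lemma 3 gives

$$\lim_{M\to\infty}\limsup_{n\to\infty}a_n^{-1}\log\mathcal P^n(\mathcal A_n^c)=-\infty. \tag{6}$$

**Lemma 4** *Uniformly over $(k,Q)\in\mathcal A_n$:*

*(i) $\sum_wN(w)|Q_w-P_w|^2\le C(a_n+\log n)$;*

*(ii) if $a_n=o(n^\gamma\log n)$, then $N(w)\ge cn^\gamma$ for all $w\in\Omega^k$, and $\Delta_k\le C(a_n+\log n)$;*

*(iii) if $a_n=n^{\theta+o(1)}$ with $0<\theta<1$, then $k\le(\kappa(\theta)+o(1))\log n$ and $\Delta_k\le n^{\theta+o(1)}$.*

*In cases (ii) and (iii), $\mu(|Q-P|^2)\le\varepsilon^2n^{o(1)}$.*

*Proof*: By Pinsker's inequality, the sum in (i) is at most $C(K_n(Q)+\Lambda_k)$, and $\Lambda_k\le CT_k+\log n$.

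For (ii), let $k_*=\lfloor\kappa(\gamma)\log n\rfloor$, so that $m^{k_*}\asymp ne^{-\chi k_*}\asymp n^\gamma$. By Lemma 1(i), $N(w)\ge cn^\gamma$ for $|w|\le k_*$. Hence $T_j\ge cm^j\log n$ for $j\le k_*$. Monotonicity of $T_j$ forces $k<k_*$, and then $\Delta_k\le Cm^k\log n\le CT_k$.

In (iii), the bound on $k$ follows from $D_k\le Ca_n$ and Lemma 1(iv). Separating visited from unvisited words, Lemma 1(i) gives $\Delta_k\le C(D_k+e_k)\log n\le n^{\theta+o(1)}$.

The last claim follows from $n\mu(|Q-P|^2)\le2\sum_wN(w)|Q_w-P_w|^2+2\Delta_k$. ∎

We can now prove the theorem. Suppose first that $\mathcal K$ is finite or $\tau>0$. For fixed $l$ we have $T_l\sim m^l\log n$. If $\mathcal K$ is infinite, Lemma 3 therefore gives $\mathcal P^n(k\ge l)\le n^{C-cm^l}$ for large $n$, with $c,C$ independent of $l$. In either case, Lemma 2 and (2) show that $\mathcal P^n(k=r)\to1$, and that

$$\mathcal P^n(k=j)=n^{-(d_j-d_r)/2+o(1)}\quad\text{for fixed }j\in\mathcal K,\ j\ge r.$$

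If $\tau=\infty$, all orders other than $r$ are together superexponentially unlikely, and Lemma 2 applies. If $\tau<\infty$, then $\hat P^j-\hat P_n=o(\varepsilon)$ by (2). So Lemma 2 gives the conditional LDP for $\xi_n$ at each fixed order. Summing over the orders below $l$ and letting $l\to\infty$ gives the LDP with rate $I_\tau$. Its level sets are finite unions of finite-dimensional closed balls, and so are compact.

Suppose now that $\mathcal K$ is infinite and $\tau=0$. Fix $g\in\mathcal G_l$. We first claim that, uniformly on $\mathcal A_n$,

$$\sum_{t=1}^nQg(X^{t-1})=n\mu(Qg)+o(n\varepsilon). \tag{7}$$

On $\mathcal A_n$ we have $\Delta_k=o(n\varepsilon)$. This follows from Lemma 4(ii) for those $n$ with $a_n\le(\log n)^5$, and from Lemma 1(iii) for the others. Also $\Delta_l=O(\log n)$. Put $j=\max(k,l)$. Since $|Qg|\le C|Q-P|$, Cauchy–Schwarz and Lemma 4(i) give

$$\Big|\sum_{w\in\Omega^j}(N(w)-n\mu(w))Qg(w)\Big|\le C\sqrt{a_n\Delta_j}+C\Delta_j=o(n\varepsilon),$$

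which is (7).

By (2), $\sum_{t\le n}g(X^t)=o(n\varepsilon)$, and by the ergodic theorem, $\sum_{t\le n}g(X^t)^2=n(\|g\|^2+o(1))$. So for $\lambda\sim\varepsilon$,

$$\log\prod_{t=1}^n(1\pm\lambda g(X^t))=-a_n\big(\tfrac12\|g\|^2+o(1)\big). \tag{8}$$

For fixed $0<\lambda<1/\|g\|_\infty$, the process

$$\prod_{t=1}^n(1-\lambda g(X^t))\int R_n(Q)\exp\Big(\lambda\sum_{t=1}^nQg(X^{t-1})\Big)d\mathcal P$$

is a nonnegative supermartingale, because $(1-\lambda Qg)e^{\lambda Qg}\le1$. Apply (V) to the values $\lambda=1/i$ with $y_i=i^2$, and then take $i=\lceil1/\varepsilon\rceil$. With (3) and (8), this gives

$$\int\exp\Big(\lambda\sum_{t=1}^nQg(X^{t-1})\Big)d\mathcal P^n\le\exp\Big(a_n\big(\tfrac12\|g\|^2+o(1)\big)\Big).$$

By Markov's inequality, (2), (6) and (7),

$$\limsup_n a_n^{-1}\log\mathcal P^n(\xi_n(g)\ge y)\le\tfrac12\|g\|^2-y,\qquad y\in\mathbb R. \tag{9}$$

Outside one null set, which does not depend on the speed, this holds for all $g$ in a countable symmetric set that is dense in each $\mathcal G_l$.

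Fix $l\ge\max(k_0,r)$, and restrict the functional $\xi_n$ to $\mathcal G_l$. The half-space bounds (9) give exponential tightness. By a finite covering, they also give the upper bound on compact sets, with rate $\sup_{g\in\mathcal G_l}\{h(g)-\frac12\|g\|^2\}$. The matching lower bound follows from Lemma 2 and (2), since order $l$ has posterior mass at least $cn^{-d_l/2}=e^{-o(a_n)}$. The Dawson–Gärtner theorem [2, Theorem 4.6.1] gives the LDP in $\mathcal X$ with the supremum of these rates, which is $I$. ∎

**Proof of Theorem 2**: The main step is a deterministic decomposition of $\nu_Q$ into a linear term and a trap. It also shows that a trap of appreciable mass must consist of unlikely words.

**Lemma 5** *Fix $\delta>0$ and $g\in\mathcal G_l$, and suppose that $n^{-1/2}\le\varepsilon\le n^{-7\delta}$. Let $Q$ have order $k\in[l,\bar k]$ and satisfy $\mu(|Q-P|^2)\le\varepsilon^2n^\delta$. Put $F=\{w\in\Omega^k:|Q_w-P_w|>n^{-\delta}\}$ and $L=\lceil(\log n)^2\rceil$. There are $z\in[0,1]$ and a law $\eta$ on histories such that, uniformly in $Q$,*

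$$\nu_Q(g)=\mu(Qg)+z\big(\eta(g)-\mu(Qg)\big)+o(\varepsilon),\qquad z\le(2L+1)\nu_Q(F). \tag{10}$$

*If $z\ge\varepsilon n^{-\delta}$, then $\eta$ is within $O(n^{-3\delta})$ of its shift in total variation, and for large $n$,*

$$k\,\eta(\psi)\ge2\log(1/\varepsilon)-4\delta\log n. \tag{11}$$

*Proof*: Put $b=\varepsilon^2n^{3\delta}$. Then $\mu(F)\le b$ and $Lb=o(\varepsilon)$. Let $(Y^t)_{t\in\mathbb Z}$ be the histories of a stationary $Q$-chain with law $\nu_Q$, and let $W_t$ be the last $k$ letters of $Y^t$. Define

$$B_t=\{W_j\in F\text{ for some }j\in[t-2L,t]\}.$$

Let $z=\mathbf P(B_0)$, and let $\eta$ be the law of $Y^0$ given $B_0$ (arbitrary if $z=0$). The bound on $z$ is a union bound.

We use two comparisons. First, consider a path of at most $2L+1$ steps, each starting outside $F$. Its probabilities under $Q$ and $P$ have ratio $1+O(Ln^{-\delta})$. Second, after $L$ or more steps from any state, the $P$-chain on $\Omega^k$ has a law with density $1+O(1/n)$ with respect to $\mu$.

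On $B_1\setminus B_0$, the chain avoids $F$ during $[-2L,0]$ and enters it at time $1$. The comparisons give $\mathbf P(B_1\setminus B_0)\le2b$. By stationarity, $\mathbf P(B_0\setminus B_1)$ has the same value. Hence $\mathbf P(B_0\triangle B_j)\le4|j|b$, and for bounded $f$,

$$\big|\mathbf E[f(Y^j);B_0]-z\eta(f)\big|\le4|j|b\|f\|_\infty. \tag{12}$$

Write $\bar g=Qg$. This is a bounded function on $\Omega^k$ with $\mu(|\bar g|)\le C\varepsilon n^{\delta/2}$, and $\nu_Q(g)=\mathbf E\bar g(W_0)$. By the Markov property and (12),

$$\mathbf E[\bar g(W_0);B_0]=\mathbf E[g(Y^1);B_0]=z\eta(g)+O(b).$$

To treat $B_0^c$, let $\mathbf P'$ be the law of the chain that has distribution $\nu_Q$ at time $-2L$ and then moves according to $P$. Let $B'$ be the event that $F$ is avoided during $[-2L,-L]$. Then $B_0^c\subseteq B'$ and $\mathbf P'(B'\cap B_0)\le2Lb$. The comparisons give

$$\begin{aligned}
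\mathbf E[\bar g(W_0);B_0^c]&=\mathbf E'[\bar g(W_0);B_0^c]+O(L\varepsilon n^{-\delta/2})\\
&=\mathbf E'[\bar g(W_0);B']+o(\varepsilon)=\mathbf P'(B')\mu(\bar g)+o(\varepsilon).
\end{aligned}$$

They also give $\mathbf P'(B')=1-z+O(Ln^{-\delta}+Lb)$. So the last expression is $(1-z)\mu(\bar g)+o(\varepsilon)$, and (10) follows.

Suppose that $z\ge\varepsilon n^{-\delta}$, so that $b/z\le n^{-3\delta}$. The claim about the shift follows from (12). Let $G$ be the set of states from which the $Q$-chain is in $F$ at one of the times $0,\dots,2L$ with probability at least $1/2$. From these states, the $P$-chain does the same with probability at least $1/4$. Thus $\mu(G)\le4(2L+1)b$. On the other hand, the Markov property at time $0$ gives

$$\tfrac12\mathbf P(B_0,\ W_0\notin G)\le\mathbf P(B_0\setminus B_{2L})\le8Lb=o(z).$$

Given $B_0$, we therefore have $\mu(W_0)\le12Lb$ with probability $1-o(1)$. Hence

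$$\mathbf E[-\log\mu(W_0)\mid B_0]\ge2\log(1/\varepsilon)-3\delta\log n-o(\log n).$$

Finally, $-\log\mu(W_0)=\sum_{j=0}^{k-1}\psi(Y^{-j})+O(1)$. By (12), the conditional mean of this quantity is $k\eta(\psi)+O(1)$. This proves (11). ∎

*Part (a).* We show that, uniformly on $\mathcal A_n$,

$$\nu_Q(w)\le n^{o(1)}\mu(w),\qquad w\in\Omega^k. \tag{13}$$

By Lemmas 4(ii) and 1(i), $\hat P_w-P_w\to0$ uniformly over $w\in\Omega^k$, and

$$\sum_w\mathrm{KL}(\hat P_w|Q_w)\le Cn^{-\gamma}K_n(Q)=o(\log n).$$

In particular, $Q$ is positive. Fix $\beta>0$, and obtain $Q'$ from $Q$ by replacing $Q_w$ with $P_w$ whenever $|Q_w-P_w|>\beta$. For such a row, $\mathrm{KL}(\hat P_w|Q_w)$ is at least $c\beta^2$, and also at least $c\log(1/\min_aQ_w(a))-\log m$. Its factor in (T) is therefore at most $\exp(C_\beta\mathrm{KL}(\hat P_w|Q_w))$. So $\nu_Q(w)\le n^{o(1)}\nu_{Q'}(w)$.

Since $Q'\le(1+C\beta)P$ entrywise, we have $\nu_{Q'}(w)\le C(1+C\beta)^k\mu(w)\le Cn^{C\beta}\mu(w)$. As $\beta$ is arbitrary, (13) follows.

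Fix $g\in\mathcal G_l$, and regard $Q$ as having order $\max(k,l)$. By Lemma 4 and $\gamma\le1/2$, Lemma 5 applies with $\delta=1/30$. By (13), $z\le\varepsilon^2n^{3\delta+o(1)}=o(\varepsilon)$. Hence $\nu_Q(g)=\mu(Qg)+o(\varepsilon)$. Also, by (2) and smoothness of the stationary law at a fixed order,

$$\nu_{\hat P_n}(g)-\mu(\hat P_ng)=(\nu_{\hat P_n}-\mu)(\hat P_ng)=O((\log\log n)/n)=o(\varepsilon). \tag{14}$$

So $\zeta_n(g)-\xi_n(g)\to0$ uniformly on $\mathcal A_n$, for every $g$ and $M$. By (6), $\zeta_n$ and $\xi_n$ are exponentially equivalent for a product metric on $\mathcal X$. They therefore satisfy the same LDP [2, Theorem 4.2.13].

*Part (b).* Let $\eta$ be a periodic law with $\eta(\psi)=\chi$. Take $k=\lfloor\kappa(\gamma)\log n\rfloor$, and let $\mathcal O$ be the set of words of length $k$ charged by $\eta$. Its size is bounded, and Lemma 1(i) gives $N(\mathcal O):=\sum_{w\in\mathcal O}N(w)\le Cn^\gamma$.

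Put $\sigma=(\mu+\eta)/2$ and $Q^*(a|w)=\sigma(wa)/\sigma(w)$ for $w\in\Omega^k$. Then $Q^*=P$ off $\mathcal O$, all entries of $Q^*$ are at least $1/n$, and $\nu_{Q^*}$ agrees with $\sigma$ on words of length $k$.

Let $\mathcal N$ be the set of $Q$ of order $k$ whose entries are all within $n^{-3}$ of those of $Q^*$. Since $m^k\le n^\gamma$, (T) shows that $\nu_Q\to\sigma$ weakly, uniformly on $\mathcal N$. On $\mathcal N$ we also have $R_n(Q)\ge\frac12n^{-N(\mathcal O)}$. Every ball of radius $\delta<1$ centred in the simplex has $\rho$-mass at least $c\delta^C$, and $\log(1/\alpha_k)=n^{o(1)}$. By (3),

$$\mathcal P^n(\mathcal N)\ge\exp(-Cn^\gamma\log n). \tag{15}$$

Since $\eta\ne\mu$, (1) provides $g\in\mathcal G$ with $\eta(g)>0$. Then $\zeta_n(g)\to\infty$ uniformly on $\mathcal N$. Under the hypothesis of (b), it follows that

$$\limsup_n a_n^{-1}\log\mathcal P^n(\zeta_n(g)\ge y)\ge-C,$$

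with $C$ independent of $y$. The infimum of a good rate function over the closed set $\{h:h(g)\ge y\}$ tends to infinity with $y$. This proves (b).

*Part (c), upper bound.* Suppose that $\theta>\gamma'$, so that $s(\theta)<H$. For nonzero $g\in\mathcal G$ and small $\delta>0$, the law $\eta=\nu_{P(1+\delta g)}$ belongs to $\mathcal S_\theta$, and $\eta(g)=\delta\eta(P(g^2))>0$. So only $g=0$ is admissible in the definition of $J_\theta$. Thus $J_\theta\equiv0$, and the upper bound is trivial.

Suppose that $\gamma<\theta<\gamma'$, so that $H<s(\theta)<\chi$. By (1), $g_0=-g_\psi$ satisfies $\eta(g_0)\le H-s(\theta)<0$ on the nonempty set $\mathcal S_\theta$. Hence $J_\theta(g_0)=\frac12\|g_0\|^2>0$. Adding small multiples of $g_0$ also shows that the supremum defining $J_\theta$ may be restricted to those $g$ with $\max_{\eta\in\mathcal S_\theta}\eta(g)<0$.

Fix such a $g\in\mathcal G_l$. By compactness, there are $s'<s(\theta)$ and $c_1>0$ such that $\eta(g)\le-2c_1$ for all stationary $\eta$ with $\eta(\psi)\ge s'$. Choose $\delta>0$ with $14\delta<1-\theta$ and $(1-\theta-4\delta)/\kappa(\theta)>s'$. By Lemma 4(iii), Lemma 5 applies on $\mathcal A_n$, again with order $\max(k,l)$.

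Consider any sequence of points of $\mathcal A_n$, along a subsequence of $n$, for which $z\ge\varepsilon n^{-\delta}$. By Lemma 5 and the bound on $k$, every weak limit point of the associated laws $\eta$ is stationary and gives $\psi$ a mean of at least $s'$. So for large $n$, uniformly on $\mathcal A_n$, either $z<\varepsilon n^{-\delta}$ or $\eta(g)\le-c_1$. Since $\mu(Qg)\to0$, (10) and (14) give in both cases

$$\zeta_n(g)\le\xi_n(g)+o(1).$$

By Theorem 1, (9) holds for every element of $\mathcal G$. By (6), it therefore holds for our $g$ with $\zeta_n$ in place of $\xi_n$. Covering a compact set by finitely many of the corresponding open half-spaces proves the upper bound.

*Part (c), lower bound.* The construction in (b) prescribes all $m^k$ rows, which may now be too expensive. We prescribe only a small set of rows, and keep the chain away from the others.

**Lemma 6** *Let $a_n=n^{\theta+o(1)}$ with $\gamma<\theta<1$. Let $h\in\mathcal G$ and $\lambda\ge0$, and let $\eta$ be a periodic law with $\eta(\psi)>s(\theta)$. Then, for every neighbourhood $U$ of $h+\lambda\eta$ in $\mathcal X$,*

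$$\liminf_n a_n^{-1}\log\mathcal P^n(\zeta_n\in U)\ge-\tfrac12\|h\|^2.$$

*Proof*: Choose $0<\kappa<\kappa(\theta)$ with $1-\kappa\eta(\psi)<\theta$. Then choose $\theta'$ with

$$\max\{\Theta(\kappa),\,1-\kappa\eta(\psi)\}<\theta'<\theta.$$

Let $k=\lfloor\kappa\log n\rfloor$, and let $\mathcal O$ be the set of words of length $k$ charged by $\eta$. By Lemma 1(iv), each of $D_{k+1}$, $e_{k+1}$ and $n\mu(\mathcal O)$ is $o(n^{\theta'})$, even after multiplication by a fixed power of $\log n$.

Put $Q^0=P(1+\varepsilon h)$ and $\nu^0=\nu_{Q^0}$. Since $\varepsilon k\to0$, we have $\nu^0\asymp\mu$ on words of length at most $k+1$. For $g\in\mathcal G$,

$$\nu^0(g)=\varepsilon\nu^0(P(hg))=\varepsilon\langle h,g\rangle+o(\varepsilon). \tag{16}$$

*Step 1: a small graph.* Regard a word of length $k+1$ as an edge from its prefix to its suffix of length $k$. Let $E_0$ consist of the edges $wa$ with $n\mu(wa)\ge1$, or $N(w,a)>0$, or $\eta(wa)>0$. Then

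$$|E_0|\le e_{k+1}+D_{k+1}+C,\qquad \nu^0(E_0^c)\le Ce_{k+1}/n.$$

Fix a letter, denoted $0$. Let $E$ and $V$ consist of the words of lengths $k+1$ and $k$, respectively, of the form $0^iv0^j$, where $v$ is a possibly empty block of consecutive letters from a word of $E_0$. Then $E_0\subseteq E$ and $|V|\le|E|\le(k+2)^3|E_0|$. All edges of $E$ have their endpoints in $V$, and $w0\in E$ for every $w\in V$.

The vertex $0^iv0^j$ is reached from $0^k$ by appending the letters of $v0^j$, and leads back to $0^k$ by appending zeros. Both paths lie in $E$. Hence any two vertices of $V$ are joined by a directed path in $E$ of length at most $2k$.

*Step 2: a flow.* Call a measure on edges *balanced* if inflow equals outflow at every vertex. The marginals of $\nu^0$ and $\eta$ on $\Omega^{k+1}$ are balanced. Put $\sigma_0=(\nu^0+1/n)1_E$. Then $\|\sigma_0-\nu^0\|_1\le(Ce_{k+1}+|E|)/n$.

The imbalance of $\sigma_0$ is supported on $V$, and its total surplus is at most $\|\sigma_0-\nu^0\|_1$. Route the surplus to the vertices with a deficit, along paths in $E$ of length at most $2k$. This gives a balanced measure $\sigma\ge\sigma_0$, supported on $E$, with

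$$\|\sigma-\nu^0\|_1\le(2k+1)\|\sigma_0-\nu^0\|_1\le n^{\theta'-1}. \tag{17}$$

Let $\sigma^*=\sigma+\lambda\varepsilon\eta$, which is balanced, is supported on $E$, and has total mass $1+o(1)$. For $w\in V$, put $Q^*(a|w)=\sigma^*(wa)/\sum_b\sigma^*(wb)$. Then $Q^*\ge1/(2n)$ on $E$. The normalized vertex marginal $\pi^*$ of $\sigma^*$ is invariant for $Q^*$. By (16) and (17),

$$\pi^*(g)=\varepsilon\big(\langle h,g\rangle+\lambda\eta(g)\big)+o(\varepsilon),\qquad g\in\mathcal G. \tag{18}$$

*Step 3: a set of transition functions.* Put $\omega=\exp(-(\log n)^3)$. Choose a constant $A\ge2$ such that $\rho(q:q(0)<n^{-A})\le m^{-k}/2$ for large $n$. Let $\mathcal N$ be the set of $Q$ of order $k$ satisfying

$$|Q_w-Q_w^*|\le\omega\quad(w\in V),\qquad Q(0|w)\ge n^{-A}\quad(w\notin V).$$

Its prior mass is at least $\frac12\alpha_k(c\omega^C)^{|V|}=e^{-o(a_n)}$.

View $Q\in\mathcal N$ as a Markov kernel on $\Omega^k$. Then $\|\pi^*Q-\pi^*\|_1\le m\omega$, and so $\|\pi^*Q^k-\pi^*\|_1\le km\omega$. Also $Q^k(w,0^k)\ge n^{-Ak}$ for every $w$. Thus $Q^k$ contracts differences of probability vectors in $\ell^1$ by the factor $1-n^{-Ak}$. It follows that, on $\Omega^k$,

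$$\|\nu_Q-\pi^*\|_1\le km\omega n^{Ak}=o(1/n).$$

By (18) and (2), $\zeta_n\to h+\lambda\eta$ uniformly on $\mathcal N$.

*Step 4: the likelihood.* All observed transitions lie in $E$, so $R_n(Q)/R_n(Q^*)\to1$ uniformly on $\mathcal N$. Put $\delta_w=\sum_a|\sigma(wa)-\nu^0(wa)|/\nu^0(w)$. For an observed transition $wa$,

$$\Big|\log\frac{Q^*(a|w)}{Q^0(a|w)}\Big|\le C\log n\,\big(\min(1,\delta_w)+1_{\mathcal O}(w)\big).$$

Indeed, the left side is always $O(\log n)$, and it is $O(\delta_w)$ if $w\notin\mathcal O$ and $\delta_w$ is small. By Lemma 1(i), $N(w)\le2n\mu(w)+C\log n$. Therefore

$$\Big|\log\frac{R_n(Q^*)}{R_n(Q^0)}\Big|\le C\log n\,\big(n\|\sigma-\nu^0\|_1+n\mu(\mathcal O)+D_k\log n\big)=o(a_n).$$

By (8), $\log R_n(Q^0)=-a_n(\frac12\|h\|^2+o(1))$. Together with the prior mass of $\mathcal N$ and (3), this proves the lemma. ∎

To finish (c), define for $y\in\mathcal X$

$$J^-(y)=\sup_{U\ni y\text{ open}}\Big(-\liminf_n a_n^{-1}\log\mathcal P^n(\zeta_n\in U)\Big),$$

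$$J'(y)=\inf\Big\{\tfrac12\|h\|^2:\ y=h+\lambda\eta,\ h\in\mathcal G,\ \lambda\ge0,\ \eta\in\mathcal S_\theta\Big\}.$$

The function $J^-$ is lower semicontinuous. Periodic laws are weakly dense among stationary laws [11]. Since $s(\theta)<\chi$, those with $\eta(\psi)>s(\theta)$ are dense in $\mathcal S_\theta$. Lemma 6 therefore gives $J^-\le J'$.

The function $J'$ is convex and nonnegative. Its Legendre transform at $g\in\mathcal G$ is $\frac12\|g\|^2$ if $\eta(g)\le0$ on $\mathcal S_\theta$, and is infinite otherwise. The topological dual of $\mathcal X$ is $\mathcal G$, so by the Fenchel–Moreau theorem, $J_\theta$ is the greatest lower semicontinuous minorant of $J'$. Hence $J^-\le J_\theta$, which is the lower bound for open sets. ∎

**Proof of Corollary 1**: The lower bound follows from (15), provided the closure of $U$ does not contain the law $(\mu+\eta)/2$ used there.

For the upper bound, put $y_n=-\log\mathcal P^n(\nu_Q\notin U)$, and suppose that $y_n=o(n^\gamma\log n)$ along a subsequence. Take $a_n=\max(y_n,(\log n)^2)$ on this subsequence, and $a_n=(\log n)^2$ elsewhere. Theorem 2(a) applies, because its null set does not depend on the speed. By (1), there are $g_1,\dots,g_j\in\mathcal G$ such that $\nu_Q\notin U$ forces $\max_i|\zeta_n(g_i)|\ge c/\varepsilon$. Since the rate function is good, $y_n/a_n\to\infty$. This contradicts $y_n\le a_n$ on the subsequence. ∎
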